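# On the Distortion of the Weighted Top-Difference Distance: Width, Cubes, and Euclidean Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aveni, Crippa, and Principi showed that weighted top-difference metrics on rankings of at least three candidates have no isometric Euclidean representation. We determine how far from Euclidean they are. For non-negative candidate weights and non-negative, non-increasing position weights, we define an integer $w$, the width, which is computable in polynomial time. We prove that the least distortion of an embedding into $L_p$, $1\le p\le2$, is $w^{1-1/p}$ up to absolute constants. The remaining semimetrics of the family are treated as well. In particular, the Euclidean distortion on $n$ candidates is always $O(\sqrt n)$, however unequal the weights are. The upper bound rests on a Diaconis–Graham inequality whose constants do not depend on the weights. Finally, for a sequence of non-negative menu weights with $\beta_2>0$ and candidate weights of bounded ratio, the Euclidean distortion stays bounded exactly under the growth condition that those authors introduced for their approximation scheme.

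## 1. Introduction

Ranking data are often analyzed by first turning each ranking into a vector. Statisticians do so to average and to regress, political scientists to draw and cluster electorates, and computer scientists to apply kernel methods. When the vectors are meant to stand for a given distance on rankings, one needs to know how faithfully they can do so.

The weighted top-difference distance $\mathrm d^\mu_\beta$ of [1] compares the choices that two rankings make from all menus. Menus are weighted by size through $\beta$, and candidates are weighted through $\mu$. Following Nishimura and Ok [15], and with least squares methods in mind, the authors of [1] prove that these metrics embed isometrically in no strictly convex normed space when $n\ge3$. Their obstruction uses six rankings and is the same for all parameters. It does not say whether the unavoidable error is a constant factor or grows with $n$, nor how it depends on $\beta$ and $\mu$.

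In this work we find the order of this error for every semimetric in the family. Apart from a simple exceptional case, it is governed by one integer, the *width* of $(\beta,\mu)$. Up to a constant factor, the width counts the independent disagreements of comparable cost that can occur together. Such disagreements span a Hamming cube, which is hard to represent in Euclidean space. Our main result is that there is no other obstruction: the Euclidean distortion has the order of the square root of the width.

The models covered by the family behave very differently. With equal candidate weights, the distance of [15] has bounded Euclidean distortion, while the $k$-wise Kendall distance of [7] has distortion of order $\sqrt{\min\{n,(n/k)\log(2n/k)\}}$. Whenever all position weights are positive, suitable candidate weights raise the distortion to order $\sqrt n$, and no weights raise it further.

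The main difficulty is the lack of neutrality. The footrule inequality of [1] loses the ratio between the largest and smallest candidate weights. We show that no representation with $O(n)$ coordinates achieves a constant factor for all weights. Our embedding adds to the footrule a second component, built from random menus.

*Organization of the paper.* §2 discusses earlier work and §3 fixes notation. §4 defines the width and states the main theorem, and §5 presents the embedding. §6 treats special cases and characterizes bounded distortion. Proofs are collected in the Appendix.

## 2. Literature Review

*Rankings and metrics.* The family of [1] contains the Kendall distance, its version with decreasing position weights [6], the top-difference semimetric [15], the setwise distances of [7], and the unavailable candidate model [14]. Diaconis and Graham [4] proved that the Kendall distance and Spearman's footrule are within a factor of two. Weighted versions appear in [13] and [1].

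*Embeddings.* Enflo [5] determined the $L_p$ distortion of the Hamming cube for $1\le p\le2$. Together with [4], this gives the order $\sqrt n$ for the Euclidean distortion of the unweighted Kendall distance, and we claim no novelty for that case.

Two general upper bounds follow from earlier work. For $\beta\ge0$ with $\beta_2>0$ and weights $0<u\le\mu_x\le U$, the inequality of [1, §6.2] gives $O(\sqrt n\,U/u)$. Chang, Naor, and Ren [2] proved that $N$ points of $\ell_1$ have Euclidean distortion $O(\sqrt{\log N})$, which gives $O(\sqrt{n\log n})$ for $\beta,\mu\ge0$. Theorem 3 improves both bounds and is tight for each individual choice of parameters.

Embeddings of other metrics on permutations are studied in [3] and [12]. Kendall-type kernels [11] address a different question, since there the dissimilarity is a *squared* Euclidean distance.

*Techniques.* Recording the total weight ranked above a candidate is an idea of Kumar and Vassilvitskii [13]. Representing a set by its intersection with a random set is a form of the bit sampling of Indyk and Motwani [9]. We also use two standard tools of harmonic analysis: Whitney decompositions, and duality with the Hardy–Littlewood maximal function [8].

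## 3. Mathematical preliminaries

Let $\mathbb S_n$ be the set of rankings of $[n]$, where $n\ge2$. The candidate in position $a$ of $\sigma$ is $\sigma_a$, and $\sigma([a])=\{\sigma_1,\dots,\sigma_a\}$, with $\sigma([0])=\emptyset$. The sets of candidates above and below $x$ are $x^{\uparrow,\sigma}$ and $x^{\downarrow,\sigma}$. If $M(S,\sigma)$ is the singleton containing the best candidate of $S$, then
$$\mathrm d^\mu_\beta(\sigma,\pi)=\sum_{S\subseteq[n],\,|S|\ge2}\beta_{|S|}\,\mu\big(M(S,\sigma)\triangle M(S,\pi)\big).$$

Put $f_\beta(s)=\sum_{k=2}^n\beta_k\binom s{k-1}$. The *position weights* are
$$\phi_a=f_\beta(n-a)-f_\beta(n-a-1)=\sum_{k=2}^n\beta_k\binom{n-a-1}{k-2}\qquad(a\in[n-1]),$$
and we set $\phi_n=0$. Formula (2) of [1] states that
$$\mathrm d^\mu_\beta(\sigma,\pi)=\sum_x\mu_x\Big(f_\beta(|x^{\downarrow,\sigma}|)+f_\beta(|x^{\downarrow,\pi}|)-2f_\beta(|x^{\downarrow,\sigma}\cap x^{\downarrow,\pi}|)\Big).$$
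Taking complements turns this into
$$\mathrm d^\mu_\beta(\sigma,\pi)=\sum_x\mu_x\,\delta(x^{\uparrow,\sigma},x^{\uparrow,\pi}),\qquad \delta(A,B):=\sum_{|A|<c\le|A\cup B|}\phi_c+\sum_{|B|<c\le|A\cup B|}\phi_c.\tag{1}$$
In particular, swapping $x$ and $y$ in positions $a$ and $a+1$ costs $\phi_a(\mu_x+\mu_y)$.

A map $F$ from $\mathbb S_n$ into a normed space has *distortion at most $D$* for a semimetric $\mathrm d$ if, for some $s>0$ and all $\sigma,\pi$,
$$s\,\mathrm d(\sigma,\pi)\le\|F(\sigma)-F(\pi)\|\le Ds\,\mathrm d(\sigma,\pi).$$
We denote by $c_p(\mathrm d)$ the infimum of such $D$ over maps into $L_p$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants, independent of $n$, $\beta$, $\mu$, and $p$.

## 4. Width and distortion

### 4.1. Parameter space

We call $(\beta,\mu)$ *regular* if $\phi_1\ge\dots\ge\phi_{n-1}\ge0$, $\mu\ge0$, and neither $\phi$ nor $\mu$ vanishes identically. All non-zero $\beta,\mu\ge0$ give regular pairs.

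**Proposition 1.** *Every regular pair defines a non-trivial semimetric. Conversely, let $n\ge3$ and let $\mathrm d^\mu_\beta$ be a non-trivial semimetric. After possibly changing the signs of both $\beta$ and $\mu$, the pair is either regular or* exceptional: *$\phi_1=\dots=\phi_{n-1}>0$, one weight $\mu_x$ is negative, and all the others are at least $|\mu_x|$.*

In [1, §4.4] it is stated that arbitrary positive position weights give a metric when $\mu>0$. Proposition 1 shows that monotonicity is also needed.

### 4.2. Definition

Fix a regular pair. For $j\in\mathbb Z$, the *tier* $T_j=\{a:2^j\le\phi_a<2^{j+1}\}$ is an interval of positions. For $a\in T_j$ put $m_a=|T_j|$.

**Definition 2.** Let $\sigma\in\mathbb S_n$ and $t>0$. A position $a$ with $\phi_a>0$ is *active* for $(\sigma,t)$ if

1. $\phi_a\,\mu(\sigma_a)\le2t$, and
2. some set $X$ of at most $m_a$ candidates satisfies $t\le\phi_a\,\mu(X)\le2t$.

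The *width* $w=w(\beta,\mu)$ is the largest number of active positions over all $\sigma$ and $t$.

Taking $X$ to be the $|T_j|$ heaviest candidates and $t=2^j\mu(X)$ makes all of a non-empty tier $T_j$ active. Hence
$$1\le\max_a m_a\le w\le n-1.\tag{2}$$

The width is computable in polynomial time. Indeed, condition 2 holds exactly when the $m_a$ largest of the numbers $\phi_a\mu_x$ not exceeding $2t$ sum to at least $t$: add them in decreasing order and stop on reaching $t$. So we lose nothing by lowering $t$ until $2t$ equals one of the products $\phi_a\mu_x$. For each of these $O(n^2)$ values, the best $\sigma$ comes from a maximum matching between positions and candidates.

### 4.3. Main result

**Theorem 3.** *For every regular pair and every $p\in[1,2]$,*
$$c_p(\mathrm d^\mu_\beta)\asymp w(\beta,\mu)^{1-1/p}.$$
*For every exceptional pair and every $p\in[1,2]$, $c_p(\mathrm d^\mu_\beta)\asymp n^{1-1/p}$.*

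**Corollary 4.** *Every non-trivial semimetric $\mathrm d^\mu_\beta$ satisfies $c_2(\mathrm d^\mu_\beta)\lesssim\sqrt n$. For every $\beta$ with $\phi_1\ge\dots\ge\phi_{n-1}>0$, this order is attained by some strictly positive $\mu$.*

The lower bound in Theorem 3 comes from a cube of rankings.

**Theorem 5.** *For every regular pair there are $N\ge w/96$, $t>0$, and rankings $\sigma^\varepsilon$ indexed by $\varepsilon\in\{0,1\}^N$ such that, for all $\varepsilon,\eta$,*
$$\tfrac{t}{12}\|\varepsilon-\eta\|_1\le\mathrm d^\mu_\beta(\sigma^\varepsilon,\sigma^\eta)\le18t\,\|\varepsilon-\eta\|_1.$$

## 5. A Diaconis–Graham inequality without neutrality

### 5.1. The disagreement profile

Fix a regular pair. We group the terms of (1) by position instead of by candidate. For $c\in[n-1]$ let
$$E_c(\sigma,\pi)=\{x:|x^{\uparrow,\sigma}|<c\le|x^{\uparrow,\sigma}\cup x^{\uparrow,\pi}|\},\qquad v_c(\sigma,\pi)=\phi_c\big(\mu(E_c(\sigma,\pi))+\mu(E_c(\pi,\sigma))\big).$$
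We call $v(\sigma,\pi)\in\mathbb R^{n-1}_+$ the *disagreement profile*. By (1), $\mathrm d^\mu_\beta=\|v\|_1$.

### 5.2. The embedding

Fix $p\in[1,2]$. For $L\in\{1,2,4,\dots\}$, let $S_L$ be a random menu containing each candidate independently with probability $1/(2L)$. Let $(e_T)_{T\subseteq[n]}$ be the standard basis of $\ell_p(2^{[n]})$. For $A\subseteq[n]$ define the random vector
$$\Theta_L(A)=e_{A\cap S_L}.$$
Random vectors carry the norm $(\mathbb E\|\cdot\|_p^p)^{1/p}$.

Let $\chi$ be the continuous function that equals $1$ on $[1,2]$, vanishes outside $(1/2,4)$, and is linear on the two remaining intervals. For $k\in[n-1]$ and each power of two $L\le k$, set
$$\Phi_{k,L}(A)=L^{1/p}\,\chi\!\Big(\frac{k-|A|}{L}\Big)\,\Theta_L(A),\qquad\Psi_{k,L}(\sigma)=\sum_x\mu_x\,\Phi_{k,L}(x^{\uparrow,\sigma}).$$
The embedding is the $\ell_p$-direct sum
$$F_p(\sigma)=\big(\mu_xf_\beta(|x^{\downarrow,\sigma}|)\big)_{x\in[n]}\ \oplus\ \bigoplus_{k,L}(\phi_k^p-\phi_{k+1}^p)^{1/p}\,\Psi_{k,L}(\sigma).$$
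It takes values in a finite-dimensional $\ell_p$ space. Its first component is the vector underlying the footrule of [1].

**Theorem 6.** *For every regular pair, every $p\in[1,2]$, and all $\sigma,\pi$,*
$$\|v(\sigma,\pi)\|_p\lesssim\|F_p(\sigma)-F_p(\pi)\|\le19\,\mathrm d^\mu_\beta(\sigma,\pi).$$

The width enters only when the two norms of the profile are compared.

**Proposition 7.** *Under the same assumptions, $\mathrm d^\mu_\beta(\sigma,\pi)\le96\,w^{1-1/p}\|v(\sigma,\pi)\|_p$.*

For $p=2$ we have $\langle\Theta_L(A),\Theta_L(B)\rangle=(1-\frac1{2L})^{|A\triangle B|}$. Thus inner products of embedded rankings can be computed with polynomially many arithmetic operations.

### 5.3. The number of coordinates

In the neutral case, the $n$ coordinates of the footrule capture the distance within a factor of two [1, §6.2]. Without neutrality, no choice of $O(n)$ coordinates and of a norm achieves a constant factor.

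**Proposition 8.** *Let $\beta=(1,\dots,1)$, $n\ge3$, and $k=\lceil n/2\rceil$. There is a strictly positive $\mu$ such that every embedding of $\mathrm d^\mu_\beta$ with distortion $D$ into a $q$-dimensional real normed space satisfies*
$$(9D)^q\ge\big(\sqrt k/(2e)\big)^k.$$
*In particular, $q\le n$ forces $D\gtrsim n^{1/4}$, and bounded distortion requires $\Omega(n\log n)$ dimensions.*

## 6. Consequences

### 6.1. Some special cases

**Proposition 9.** *The width takes the following values.*

1. *Kendall distance, $\beta=(1,0,\dots,0)$, with any non-zero $\mu\ge0$: $w=n-1$.*
2. *Unavailable candidate model, $\beta_k=(\alpha-1)^{k-2}$ with $\alpha>1$ and the counting measure: $w\asymp\min\{n,\lambda\log(2\lambda)\}$, where $\lambda=\max\{1,1/\log_2\alpha\}$.*
3. *$k$-wise Kendall distance, $\beta_2=\dots=\beta_k=1$ and the other entries zero, with the counting measure: $w\asymp\min\{n,\frac nk\log\frac{2n}k\}$.*
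4. *Top-difference semimetric, $\beta=(1,\dots,1)$, with any non-zero $\mu\ge0$: $w$ has the order of the largest number of distinct values $\lfloor\log_2\mu_x\rfloor$, $\mu_x>0$, found among $n-1$ consecutive integers.*

### 6.2. Bounded distortion

For a regular pair, define
$$\mathrm u(\sigma,\pi)=\max\big\{\mu_x\max(\phi_{\sigma^{-1}_x},\phi_{\pi^{-1}_x}):x^{\uparrow,\sigma}\ne x^{\uparrow,\pi}\big\},$$
with $\max\emptyset=0$. This records only the most significant candidate on which the rankings disagree. The next result says that the distance is nearly Euclidean exactly when this single term determines it up to a constant.

**Theorem 10.** *For every regular pair, $\mathrm u$ satisfies the ultrametric inequality and $\mathrm u\le\mathrm d^\mu_\beta\le48w^2\,\mathrm u$. For any family of regular pairs, the following are equivalent:*

1. *The widths are bounded.*
2. *The Euclidean distortions are bounded.*
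3. *The semimetrics embed with bounded distortion in one Banach space of Rademacher type greater than one, for instance a uniformly convex space.*
4. *There is a constant $C$ with $\mathrm d^\mu_\beta\le C\,\mathrm u$ throughout the family.*

The approximation scheme of [1, §6.3] assumes that
$$\lim_{K\to\infty}\ \sup_{t\ge K\vee2}\ \frac{\sum_{j=2}^{t-K}\beta_j\binom{t-K}j}{\sum_{j=0}^{t-2}\beta_{j+2}\binom{t-2}j}=0.\tag{3}$$
This condition was introduced to control a truncation error. It has an exact geometric meaning.

**Corollary 11.** *Let $(\beta_k)_{k\ge2}$ be non-negative with $\beta_2>0$. For each $n$, let $\mu^{(n)}$ be a measure on $[n]$ with weights in a fixed interval $[u,U]\subset(0,\infty)$. Then $\sup_nc_2\big(\mathrm d^{\mu^{(n)}}_{(\beta_2,\dots,\beta_n)}\big)<\infty$ if and only if (3) holds.*

## 7. Future research

We have not optimized the absolute constants in Theorem 3. We also do not know whether $O(n\log n)$ dimensions always suffice for bounded distortion in some norm, which would match Proposition 8. Finally, weighted Kendall distances with non-monotone position weights lie outside the family by Proposition 1, and our argument does not determine their Euclidean distortion.

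## Appendix

Throughout, $\mathrm d=\mathrm d^\mu_\beta$.

### A. Toolkit lemmas

**Lemma A.1** ([5], [10]). *Let $p\in[1,2]$ and $F:\{0,1\}^N\to L_p$. Let $\varepsilon$ be uniformly random, let $\bar\varepsilon$ be its complement, and let $\varepsilon^i$ be $\varepsilon$ with coordinate $i$ changed. Then*
$$\mathbb E\|F(\varepsilon)-F(\bar\varepsilon)\|^p\le\sum_{i=1}^N\mathbb E\|F(\varepsilon)-F(\varepsilon^i)\|^p.$$
*The same holds in every Banach space of Rademacher type $p$, with an additional factor on the right depending only on the space and $p$.*

**Lemma A.2.** *Let $p\in[1,2]$ and let $(h_a)_{a\in\mathbb Z}$ be non-negative and finitely supported. Suppose each $\kappa_a$ is a convex combination of uniform probability vectors on integer intervals containing $a$. Then $\|\sum_ah_a\kappa_a\|_p\le4\|h\|_p$.*

*Proof.* Let $q\in[2,\infty]$ be conjugate to $p$, and let $g\ge0$ have $\|g\|_q=1$. Let $M^+g(a)$ and $M^-g(a)$ be the suprema of the averages of $g$ over intervals starting and ending at $a$, respectively. The maximal inequality [8] states that $\|M^\pm g\|_q\le\frac q{q-1}\|g\|_q$, and the constant is $1$ for $q=\infty$. Since $\langle\kappa_a,g\rangle\le M^+g(a)+M^-g(a)$, Hölder's inequality gives $\langle\sum_ah_a\kappa_a,g\rangle\le4\|h\|_p$. Take the supremum over $g$. ∎

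### B. Proofs in §4

*Proof of Proposition 1.* For a regular pair, $g(A)=\sum_{c\le|A|}\phi_c$ is monotone and submodular, so
$$g(A\cup C)+g(B\cup C)\ge g(A\cup B)+g(C).$$
This is the triangle inequality for $\delta(A,B)=2g(A\cup B)-g(A)-g(B)$. By (1), $\mathrm d$ is a semimetric. A swap of the first two positions involving a candidate of positive weight has positive cost.

For the converse, all the products $\phi_a(\mu_x+\mu_y)$ with $x\ne y$ are non-negative. Since $\mu\ne0$ and $n\ge3$, some $\mu_x+\mu_y$ is non-zero, and we may take it to be positive. Then $\phi\ge0$. As $\phi\ne0$, all the sums $\mu_x+\mu_y$ are non-negative.

Now place $x,y,z$ in positions $a,a+1,a+2$ and keep the other candidates fixed. Formula (1) gives
$$\mathrm d(xyz,yxz)+\mathrm d(yxz,zyx)-\mathrm d(xyz,zyx)=2\mu_y(\phi_a-\phi_{a+1}).$$
Choosing $\mu_y>0$ shows that $\phi$ is non-increasing. If some weight is negative, the same identity forces $\phi_1=\dots=\phi_{n-1}$, and the pair is exceptional. ∎

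*Proof of Theorem 5.* If $w\le96$, take $N=1$ and two rankings at positive distance $t$. Otherwise choose $(\sigma,t)$ with $w$ active positions.

We first form groups of candidates. Some residue class of tier indices modulo $4$ contains at least $w/4$ active positions. From now on, indices range over the tiers of this class that contain an active position. Put $s_j=2^{-j}t$. Let $Y_j$ be the set of candidates in the active positions of $T_j$, and let $X_j$ witness condition 2 for one of these positions. Then $s_j/2<\mu(X_j)\le2s_j$, and every member of $X_j\cup Y_j$ has weight at most $2s_j$. Define
$$Z_j=\Big(X_j\setminus\bigcup_{i>j}X_i\Big)\cup\Big(Y_j\setminus\bigcup_iX_i\Big).$$
These sets are disjoint, their union contains every $Y_j$, and $|Z_j|\le2|T_j|$. Since the indices differ by multiples of four,
$$\mu(Z_j)\ge\frac{s_j}2-\frac{2s_j}{15}\ge\frac{s_j}3.$$

Keep only the $\lceil|Z_j|/2\rceil$ heaviest members of each $Z_j$. At least $w/8$ candidates remain in total. Those of index $j$ number at most $|T_j|$ and weigh at least $s_j/6$ together. Partition them greedily, closing a group when its weight reaches $s_j/6$ and merging any remainder into the last closed group. Every group $G$ of index $j$ then satisfies
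$$s_j/6\le\mu(G)\le3s_j.$$

*Case 1: the groups of size at least two contain at least $w/16$ candidates.* Give each such group $G$ of index $j$ its own interval of $|G|$ positions inside $T_j$, and fix all other candidates in the remaining positions. Call the $\lfloor|G|/2\rfloor$ lightest members of $G$ *movers*, and call the rest its *wall*. There are $N\ge w/48$ movers, and they index the coordinates of $\varepsilon$.

In $\sigma^\varepsilon$, each group lists first its movers with $\varepsilon_y=1$, then its wall, then its other movers. Each of the three parts is ordered by label.

Changing $\varepsilon_y$ moves $y$ past members of its own group. Since $|G|\mu_y\le2\mu(G)$, this costs at most
$$2^{j+1}\big(\mu(G)+|G|\mu_y\big)\le18t.$$
The upper bound follows from the triangle inequality.

For the lower bound, let $x$ belong to the wall of $G$. The sets above $x$ in $\sigma^\varepsilon$ and $\sigma^\eta$ differ exactly in the movers of $G$ on which $\varepsilon$ and $\eta$ differ. The corresponding $\delta$ in (1) has one term $\phi_c$ for each such mover, always with $c\in T_j$. The wall weighs at least $s_j/12$, so each such mover contributes at least $t/12$.

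*Case 2: there are $k\ge w/16$ singleton groups.* Give each singleton $x$ of index $j$ its own position $a(x)\in T_j$. Among the $\lfloor k/2\rfloor$ heaviest singletons, select at least half whose positions have the same parity. This selects $N\ge k/6\ge w/96$ candidates.

Pair each selected $x$ with a distinct partner $y$ among the $\lceil k/2\rceil$ lightest singletons. Place the pair in positions $a(x),a(x)+1$, in an order determined by one coordinate of $\varepsilon$, and fix all other candidates. By (1), $\mathrm d(\sigma^\varepsilon,\sigma^\eta)$ is the sum of $\phi_{a(x)}(\mu_x+\mu_y)$ over the pairs ordered differently. Each term lies in $[t/6,12t]$. ∎

*Proof of Theorem 3.* Let the pair be regular. The upper bound follows from Theorem 6 and Proposition 7, which are proved in Appendix C. Applying Lemma A.1 to an embedding of distortion $D$, restricted to the cube of Theorem 5, gives $(Nt/12)^p\le N(18Dt)^p$. Hence $D\gtrsim w^{1-1/p}$.

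Let the pair be exceptional. We may assume $\mu_n<0$ and $\phi_a=1$ for $a<n$, so that each inversion $\{x,y\}$ costs $\mu_x+\mu_y$. Fixing candidate $n$ in last position leaves a regular pair on $n-1$ candidates, of width $n-2$ by (2). This gives the lower bound.

For the upper bound, write $\mathrm d=\mathrm d'+\mathrm d''$. Here $\mathrm d'$ has weights $\mu'_n=0$ and $\mu'_x=\mu_x-|\mu_n|$ for $x<n$. The semimetric $\mathrm d''$ deletes candidate $n$ and gives every other candidate weight $|\mu_n|$. Each summand is zero or comes from a regular pair. The direct sum of their embeddings, normalized to have $s=1$, has distortion $\lesssim n^{1-1/p}$. ∎

*Proof of Corollary 4.* The case $n=2$ is trivial. For $n\ge3$, the upper bound follows from Proposition 1, Theorem 3, and (2). If $\mu_a=1/\phi_a$ for $a<n$ and $\mu_n=1$, then all $n-1$ positions are active for the identity ranking and $t=1$. ∎

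### C. Proofs in §5

Fix $\sigma$ and $\pi$. For $0\le a\le n$ put
$$r_a=|\sigma([a])\setminus\pi([a])|=|\pi([a])\setminus\sigma([a])|.$$
Then $r_0=0$ and $|r_{a+1}-r_a|\le1$. For an integer interval $I\subseteq[0,n-1]$, write $M_I=\sum_{a\in I}\mu(\sigma_{a+1})$.

**Lemma C.1.** *Fix $k$ and $L$. Let $\mathcal I$ be a family of disjoint integer intervals in $\{a\ge0:L\le k-a<2L\}$ such that $r_a\ge2|I|-1$ whenever $a\in I\in\mathcal I$. Then*
$$\sum_{I\in\mathcal I}|I|\,M_I^p\lesssim\|\Psi_{k,L}(\sigma)-\Psi_{k,L}(\pi)\|^p.$$

*Proof.* Define
$$\nu_x=\mu_x\,\chi\!\Big(\frac{k-|x^{\uparrow,\sigma}|}L\Big),\qquad W=\{x:0<k-|x^{\uparrow,\sigma}|<4L\},\qquad P(y)=\nu\big(\{y\}\cup y^{\uparrow,\sigma}\big).$$
Define $\nu',W',P'$ in the same way from $\pi$. The non-empty set $W$ occupies fewer than $4L$ consecutive positions of $\sigma$ and contains the support of $\nu$.

The candidates outside $W\cup W'$ fall into four classes, according to whether they are above or below $W$ in $\sigma$, and above or below $W'$ in $\pi$. Both $P$ and $P'$ are constant on each class. Let $Z$ consist of $W\cup W'$ and $L$ members of each class, or the whole class if it has fewer. Then $|Z|\le12L$.

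The events $\{S_L\cap Z=\{y\}\}$ for $y\in Z$ are disjoint. Each has probability at least
$$\frac1{2L}\Big(1-\frac1{2L}\Big)^{12L}\ge\frac{2^{-13}}L.$$
On such an event, the sets $x^{\uparrow,\sigma}\cap S_L$ with $x\in W$ and $y\notin x^{\uparrow,\sigma}$ all coincide, because the sets $x^{\uparrow,\sigma}$ with $x\in W$ differ only inside $W$. Thus the restriction of $\sum_x\nu_xe_{x^{\uparrow,\sigma}\cap S_L}$ to the coordinates $T\not\ni y$ is $P(y)$ times a basis vector. The same holds for $\pi$ with $P'(y)$, so the two vectors are at distance at least $|P(y)-P'(y)|$. Taking expectations and including the factor $L^{1/p}$ gives
$$\|\Psi_{k,L}(\sigma)-\Psi_{k,L}(\pi)\|^p\ge2^{-13}\sum_{y\in Z}|P(y)-P'(y)|^p.\tag{4}$$

Now take $I=[a,b]\in\mathcal I$ with $M_I>0$. Put $s_0=\nu(\sigma([a]))$, $s_1=\nu(\sigma([b+1]))$, and $s=(s_0+s_1)/2$. Since $\chi=1$ on $[1,2]$, we have $s_1-s_0=M_I$. The open intervals $(s_0,s_1)$ belonging to different $I$ are disjoint. Say that $y$ *crosses* $I$ if
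$$P(y)\le s_0\ \text{ and }\ P'(y)>s,\qquad\text{or}\qquad P(y)\ge s_1\ \text{ and }\ P'(y)\le s.$$

The set $A'=\{y:P'(y)\le s\}$ is an initial segment of $\pi$. It contains or is contained in $\pi([a])$, so $|\sigma([a])\triangle A'|\ge r_a$. Every member of this symmetric difference crosses $I$, except possibly $\sigma_{a+1},\dots,\sigma_b$. Hence at least $r_a-(|I|-1)\ge|I|$ candidates cross $I$.

At least $|I|$ of them lie in $Z$. Indeed, if a crossing candidate lies outside $Z$, then the $L\ge|I|$ chosen members of its class also cross $I$.

If $y$ crosses $I$, the segment between $P(y)$ and $P'(y)$ covers at least half of $(s_0,s_1)$. Therefore
$$|P(y)-P'(y)|^p\ge\Big(\frac12\sum_{I\text{ crossed by }y}M_I\Big)^p\ge\frac14\sum_{I\text{ crossed by }y}M_I^p.$$
Sum over $y\in Z$ and apply (4). ∎

For $c\in[n-1]$ let $H_c=\{\sigma_{a+1}:0\le a<c\le a+r_a\}$, and define $H'_c$ in the same way from $\pi$.

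**Lemma C.2.** *For every $k\in[n-1]$,*
$$\sum_{c\le k}\mu(H_c)^p\lesssim\sum_L\|\Psi_{k,L}(\sigma)-\Psi_{k,L}(\pi)\|^p.$$

*Proof.* Put $\ell_a=\min\{r_a,k-a\}$ for $0\le a\le k$, and $\ell_a=0$ for all other integers. Then $|\ell_{a+1}-\ell_a|\le1$ everywhere. Consider the dyadic intervals
$$\{a\in\mathbb Z:i2^s\le k-a<(i+1)2^s\},\qquad i,s\in\{0,1,2,\dots\}.$$
Call such an interval $I$ *good* if $\ell_a\ge2|I|-1$ for all $a\in I$. The maximal good intervals form a partition $\mathcal I$ of $\{a:\ell_a\ge1\}$.

A good interval does not contain $k$, so it has $i\ge1$. It therefore lies in $\{a\ge0:L\le k-a<2L\}$ for one power of two $L\le k$. By Lemma C.1, it suffices to prove that $\sum_{c\le k}\mu(H_c)^p\lesssim\sum_{I\in\mathcal I}|I|M_I^p$.

The dyadic parent of $I\in\mathcal I$ is not good, so it contains a point where $\ell\le4|I|-2$. Hence $\ell_a<6|I|$ on $I$. Let $I^*$ be the interval of $7|I|$ integers starting at $\min I$.

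If $c\le k$ and $\sigma_{a+1}\in H_c$, then $a<c\le a+\ell_a$. So $a$ belongs to some $I\in\mathcal I$, and $c\in I^*$. It follows that
$$\mu(H_c)\le\sum_{I\in\mathcal I}M_I\mathbf 1_{I^*}(c)=\sum_{I\in\mathcal I}\sum_{a\in I}7M_I\,\frac{\mathbf 1_{I^*}(c)}{|I^*|}.$$
Lemma A.2 gives $\sum_{c\le k}\mu(H_c)^p\le28^p\sum_I|I|M_I^p$. ∎

*Proof of Theorem 6.* We begin with the upper bound. For $y\notin A$ we have $\|\Theta_L(A)\|=1$ and $\|\Theta_L(A)-\Theta_L(A\cup\{y\})\|=L^{-1/p}$. Since $\chi$ is $2$-Lipschitz and bounded by $1$,
$$\|\Phi_{k,L}(A)-\Phi_{k,L}(A\cup\{y\})\|\le L^{1/p}\Big(\frac2L+L^{-1/p}\Big)\le3.$$
Put $c=|A|+1$. This difference vanishes for $k<c$, and for each $k$ it is non-zero for at most six values of $L$. Thus $\Phi=\bigoplus_{k,L}(\phi_k^p-\phi_{k+1}^p)^{1/p}\Phi_{k,L}$ satisfies
$$\|\Phi(A)-\Phi(A\cup\{y\})\|\le18\phi_c.$$
Passing from $A$ to $B$ through $A\cup B$, one element at a time, gives $\|\Phi(A)-\Phi(B)\|\le18\,\delta(A,B)$.

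The second component of $F_p(\sigma)$ is $\sum_x\mu_x\Phi(x^{\uparrow,\sigma})$, so by (1) it changes by at most $18\,\mathrm d(\sigma,\pi)$. Coordinate $x$ of the first component changes by at most $\mu_x\delta(x^{\uparrow,\sigma},x^{\uparrow,\pi})$. This proves the upper bound.

For the lower bound, write $R=\|F_p(\sigma)-F_p(\pi)\|$ and $Q_c=\sigma([c])\setminus\pi([c])$. We claim that
$$E_c(\sigma,\pi)\subseteq Q_c\cup H_c\cup H'_c.\tag{5}$$
Let $x=\sigma_{a+1}=\pi_{b+1}$ belong to $E_c(\sigma,\pi)$, so that $a<c\le|\sigma([a])\cup\pi([b])|$. If $b\ge c$, then $x\in Q_c$. Otherwise $i=\max\{a,b\}$ satisfies $i<c\le|\sigma([i])\cup\pi([i])|=i+r_i$, and $x\in H_c\cup H'_c$.

Multiply the inequality of Lemma C.2 by $\phi_k^p-\phi_{k+1}^p$ and sum over $k$. This gives $\sum_c\phi_c^p\mu(H_c)^p\lesssim R^p$. By symmetry, the same holds for $H'_c$.

It remains to treat $Q_c$. For $x=\sigma_a=\pi_b$ with $a<b$, put $h_a=\mu_x\sum_{c=a}^{b-1}\phi_c$, and put $h_a=0$ in all other cases. The non-zero $h_a$ are distinct coordinates of the first component of $F_p(\sigma)-F_p(\pi)$, so $\|h\|_p\le R$. Since $x\in Q_c$ exactly when $a\le c<b$,
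$$\big(\phi_c\,\mu(Q_c)\big)_c=\sum_{a:\,h_a>0}h_a\kappa_a,$$
where $\kappa_a$ is the probability vector proportional to $\phi$ on $[a,b-1]$. As $\phi$ is non-increasing, $\kappa_a$ is a convex combination of uniform vectors on intervals starting at $a$. Lemma A.2 bounds the $\ell_p$ norm of the sum by $4R$.

By (5), $\|(\phi_c\mu(E_c(\sigma,\pi)))_c\|_p\lesssim R$. Exchanging $\sigma$ and $\pi$ completes the proof. ∎

Now write $E_c=E_c(\sigma,\pi)$. If $\phi_c>0$ and $E_c\ne\emptyset$, let $G_c$ consist of the $m_c$ heaviest members of $E_c\cup\{\sigma_c\}$, or of all of them if there are fewer. Otherwise let $G_c=\emptyset$. Put $z_c=\phi_c\mu(G_c)$.

**Lemma C.3.** *For every $p\in[1,\infty]$,*
$$\sum_c\phi_c\,\mu(E_c)\le24\,w^{1-1/p}\|z\|_p.$$
*Moreover, $z_c\le v_c+v_{c-1}$, where $v_0=0$, and $z_c\le w\,\mathrm u(\sigma,\pi)$.*

*Proof.* Fix $x=\sigma_a$. The set $J=\{c:x\in E_c,\ \phi_c>0\}$ is empty or is an interval starting at $a$. Call $c\in J$ *near* $x$ if $c-a<3m_c$, and *far* otherwise. Put $\theta_c=2^j$ for $c\in T_j$.

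If $T_j$ contains a far position, then at least $2|T_j|$ positions of $J$ precede $T_j$. Therefore
$$\sum_{c\text{ far}}\theta_c\le\sum_{j\in\mathbb Z}2^{j-1}\,|\{c\in J:\theta_c>2^j\}|=\frac12\sum_{c\in J}\theta_c.$$
Since $\theta_c\le\phi_c<2\theta_c$, we obtain $\sum_{c\in J}\phi_c\le4\sum_{c\text{ near }x}\phi_c$. A given position $c$ is near at most $3m_c$ members of $E_c$, and their total weight is at most $3\mu(G_c)$. Multiplying by $\mu_x$ and summing over $x$ gives
$$\sum_c\phi_c\,\mu(E_c)\le12\|z\|_1.$$

If $z_c\in[t,2t]$ for some $t>0$, then $c$ is active for $(\sigma,t)$: we have $\mu(\sigma_c)\le\mu(G_c)$, and $G_c$ witnesses condition 2. Thus the decreasing rearrangement $z^*$, padded with zeros, satisfies $z^*_{i+w}\le z^*_i/2$. Consequently
$$\|z\|_1\le2\sum_{i\le w}z^*_i\le2w^{1-1/p}\|z\|_p,$$
which proves the first claim.

For the other claims, we may assume that $\phi_c>0$ and that $E_c$ contains some $x$. Then $\sigma([c])\ne\pi([c])$, since otherwise $x^{\uparrow,\sigma}\cup x^{\uparrow,\pi}\subseteq\sigma([c])\setminus\{x\}$. So $y=\sigma_c$ satisfies $y^{\uparrow,\pi}\ne y^{\uparrow,\sigma}$.

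If $y^{\uparrow,\pi}\not\subseteq y^{\uparrow,\sigma}$, then $y\in E_c$. Otherwise the inclusion is proper and $y\in E_{c-1}(\pi,\sigma)$. In both cases $z_c\le v_c+v_{c-1}$.

Finally, every $x\in G_c$ has $x^{\uparrow,\sigma}\ne x^{\uparrow,\pi}$ and $\sigma^{-1}_x\le c$, so $\phi_c\mu_x\le\mathrm u(\sigma,\pi)$. Since $|G_c|\le w$ by (2), the last claim follows. ∎

*Proof of Proposition 7.* Lemma C.3 gives $\|z\|_p\le2\|v\|_p$, and hence
$$\sum_c\phi_c\,\mu(E_c(\sigma,\pi))\le48\,w^{1-1/p}\|v\|_p.$$
Add the same inequality with $\sigma$ and $\pi$ exchanged. ∎

*Proof of Proposition 8.* Here $\phi_a=2^{n-a-1}$. For $1\le i<k$, fix a candidate of weight $1/\phi_{2i}$ in position $2i$. Give the other candidates positive weights so small that their total contribution to (1) never exceeds $1$. Arrange $k$ of them in the odd positions according to $\rho\in\mathbb S_k$. If $n$ is even, fix the remaining candidate in last position.

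Let $h(\rho,\rho')=|\{i<k:\rho([i])\ne\rho'([i])\}|$. The candidate in position $2i$, $i<k$, contributes a value in $[2,4]$ to (1) if $\rho([i])\ne\rho'([i])$, and contributes zero otherwise. Hence $2h\le\mathrm d\le4h+1\le4k$.

Fix $\rho$ and the set of indices $i$ at which $\rho([i])=\rho'([i])$. Then $\rho'$ arises by permuting consecutive blocks of $\rho$ whose sizes $b_j$ satisfy $\sum_j(b_j-1)=h$. This leaves at most $\prod_jb_j!\le k^h$ choices. So at most $2^kk^{k/2}$ permutations $\rho'$ have $h<k/2$.

A greedy selection therefore gives at least
$$\frac{k!}{2^kk^{k/2}}\ge\Big(\frac{\sqrt k}{2e}\Big)^k$$
rankings with mutual distances in $[k,4k]$. After rescaling, their images have mutual distances in $[1,4D]$. The open balls of radius $1/2$ around the images are disjoint and lie in a ball of radius $4D+1/2$. Comparing volumes bounds their number by $(8D+1)^q\le(9D)^q$. ∎

### D. Proofs in §6

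Put $m=\max_am_a$. If $0<u\le\mu_x\le U$ for all $x$, then every active position satisfies $t/(mU)\le\phi_a\le2t/u$. Counting the tiers that meet this range, and using (2), gives
$$m\le w\le m\big(3+\log_2(mU/u)\big).\tag{6}$$

**Lemma D.1.** *Let $\mu$ be the counting measure, let $\phi_1\ge\dots\ge\phi_{n-1}>0$, and let $\lambda\ge1$.*

1. *If $\phi_a/\phi_{a+1}\ge2^{1/\lambda}$ for all $a\le n-2$, then $w\lesssim\lambda\log(2\lambda)$.*
2. *If $\phi_a/\phi_{a+1}\le2^{1/\lambda}$ for all consecutive positions of an interval of $K$ positions in $[n-1]$, then $w\gtrsim\min\{K,\lambda\log(2\lambda)\}$.*

*Proof.* In the first case $m\le\lceil\lambda\rceil$, and (6) applies.

In the second case, if the first and last tiers meeting the interval cover at least half of it, then $w\ge K/4$ by (2). Otherwise discard these two tiers. Each remaining position has $m_a\ge\lfloor\lambda\rfloor$, because $\phi$ falls by more than a factor of two between the positions just before and just after its tier. Let $b$ be the last remaining position and put $t=\lfloor\lambda\rfloor\phi_b$.

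For the counting measure, $a$ is active exactly when $t/m_a\le\phi_a\le2t$. So every remaining $a$ with $b-a\le\lambda\log_2(2\lfloor\lambda\rfloor)$ is active. ∎

*Proof of Proposition 9.* Part 1 follows from (2), as there is a single tier. In part 2, $\phi_a=\alpha^{n-a-1}$, so Lemma D.1 and (2) apply.

In part 3, the case $k=2$ is part 1. Let $q=k-2\ge1$ and $s=n-a-2$. Pascal's identity gives $\phi_a/\phi_{a+1}=1+\gamma_s$, where
$$\gamma_s=\frac{\sum_{i\le q-1}\binom si}{\sum_{i\le q}\binom si}.$$
If $s<q$, then $\gamma_s=1$. If $s\ge q$, then
$$\frac q{s+1}=\frac{\binom s{q-1}}{\binom s{q-1}+\binom sq}\le\gamma_s\le\max_{1\le i\le q}\frac{\binom s{i-1}}{\binom si}=\frac q{s-q+1}.$$
Thus $\gamma_s\gtrsim k/n$ always, which gives the upper bound by Lemma D.1 and (2). If $k\le n/8$, then $\gamma_s\lesssim k/n$ for $a\le n/2$, which gives the lower bound. If $k>n/8$, the claimed lower bound has constant order and follows from $w\ge1$.

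In part 4, $\phi_a=2^{n-a-1}$ and $m_a=1$. An active position $a$ requires a candidate $x$ with
$$\lfloor\log_2\mu_x\rfloor-\lfloor\log_2t\rfloor+n-a-1\in\{0,1\},$$
which gives the upper bound. Conversely, suppose distinct values $\lfloor\log_2\mu_x\rfloor$ lie among $n-1$ consecutive integers. For a suitable power of two $t$, their representatives can be placed in distinct positions $a$ with $t\le\phi_a\mu_x<2t$. These positions are active. ∎

*Proof of Theorem 10.* For any non-negative function $g$ on sets, $\max\{g(A),g(B)\}\mathbf 1_{A\ne B}$ satisfies the ultrametric inequality. The function $\mathrm u$ is a maximum of such expressions, with $g(A)=\mu_x\phi_{|A|+1}$, so it satisfies that inequality too.

If $A\ne B$, then $\delta(A,B)\ge\phi_{\min\{|A|,|B|\}+1}$, and hence $\mathrm u\le\mathrm d$. Lemma C.3 with $p=\infty$, applied to both orders of $\sigma$ and $\pi$, gives $\mathrm d\le48w^2\mathrm u$. In particular, 1 implies 4.

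Theorem 3 shows that 1 implies 2, and 2 implies 3 because Hilbert space has type two. If 3 holds, Lemma A.1 bounds the dimension $N$ in Theorem 5, which gives 1.

Finally, suppose that 4 holds. Along the edges of the cube in Theorem 5 we have $\mathrm u\le18t$. By the ultrametric inequality, the same bound holds between opposite vertices. Therefore $Nt/12\le18Ct$, which gives 1. ∎

*Proof of Corollary 11.* Put $\psi(s)=\sum_{k\ge2}\beta_k\binom s{k-2}$. This function is positive and non-decreasing, and $\phi_a=\psi(n-1-a)$ for every $n$ and $a<n$. By Theorem 3 and (6), the Euclidean distortions are bounded exactly when the tier sizes are bounded. This is equivalent to the existence of an integer $K_0\ge1$ with
$$\psi(s+K_0)\ge2\psi(s)\qquad\text{for all }s\ge0.\tag{7}$$
Indeed, (7) bounds the tier sizes by $K_0$, and tier sizes at most $m$ imply (7) with $K_0=2m$.

The denominator in (3) is $\psi(t-2)$. By the identity $\binom Nj=\sum_{s=0}^{N-2}(N-1-s)\binom s{j-2}$, valid for $j\ge2$, the quotient in (3) equals
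$$\sum_{i=0}^{t-K-2}(i+1)\,\frac{\psi(t-2-K-i)}{\psi(t-2)}.$$
If (3) holds, the term $i=0$ gives (7) for a sufficiently large $K_0$. If (7) holds, the quotient is at most $\sum_{i\ge0}(i+1)2^{-\lfloor(K+i)/K_0\rfloor}$, which does not depend on $t$ and tends to zero as $K\to\infty$. ∎
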